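# Five Halves Is Necessary and Sufficient for Predicting Training Speed in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** [Arora, Du, Hu, Li and Wang 2019] predict the learning curve of a two-layer ReLU network from the spectrum of a Gram matrix. For $n$ samples and initialization scale $\kappa$, they need width $\kappa^{-2}n^7$, and [Song and Yang 2019] need $\kappa^{-2}n^6$. We prove that the optimal exponent of $n$ is $5/2$, when the dependence on the least eigenvalue is allowed to be polynomial.

## 1 Introduction

A wide network trained by gradient descent behaves like a linear model [JGH18, DZPS19]. For two-layer ReLU networks, Arora, Du, Hu, Li and Wang [ADH+19] turned this into a formula for the whole learning curve. Let $u(k)\in\mathbb R^n$ be the predictions after $k$ steps of size $\eta$, and let $(\lambda_i,v_i)$ be the eigenpairs of the infinite-width Gram matrix. Then

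$$\|y-u(k)\|_2=\Big(\sum_{i=1}^n(1-\eta\lambda_i)^{2k}(v_i^\top y)^2\Big)^{1/2}\pm\epsilon\qquad\text{for all }k\ge0. \tag{1}$$

They used (1) to explain why true labels are learned faster than random ones. Their proof takes an initialization scale $\kappa\lesssim\epsilon/\sqrt n$ and a width $m$ of order $\kappa^{-2}n^7$. Song and Yang [SY19, Appendix F] lowered $n^7$ to $n^6$. They also obtained $n^4\alpha^2$, where $\alpha\le n$ bounds the fluctuation of the Gram matrix of one neuron. We ask how far this can go:

*What is the smallest exponent of $n$ for which formula (1) holds?*

Our answer has two parts.

- We construct data on which gradient descent is slower than (1) predicts, at widths up to $\kappa^{-2}n^{5/2-\gamma}$, for any $\gamma>0$.
- We show that the exponent $5/2$ suffices for all data.

Finite-width corrections are better understood for smooth activations, where the first-order change of the Gram matrix cancels [DG20, HY20]. For deep smooth networks at unit initialization scale, under a linear independence condition, Huang and Yau [HY20] bound the linearization error by $\widetilde O(n^{7/2}/(\lambda^3m))$, where $\lambda$ is the least eigenvalue. Such expansions do not carry over to ReLU [RYH22]. Chizat, Oyallon and Bach [COB19] treat general smooth models. Boix-Adserà and Littwin [BL23] give tight bounds in that setting and leave ReLU open. Smaller widths are also known for convergence alone, under conditions on the data [OS20] or with a different initialization and scaling [MOSW22]. We know of no earlier lower bound on the exponent of $n$ in (1).

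### 1.1 Our Results

**Definition 1.1** (Gram matrix [DZPS19]). For unit vectors $x_1,\dots,x_n\in\mathbb R^d$, let
$$H_{ij}=\mathbb E_{w\sim\mathcal N(0,I)}\big[x_i^\top x_j\mathbf 1_{w^\top x_i\ge0,\,w^\top x_j\ge0}\big].$$
We assume $\lambda:=\lambda_{\min}(H)>0$.

*Table 1: Widths for formula (1) at constant $\epsilon$ and failure probability $\delta$.*

| Reference | $\kappa^2m$ | Type |
|---|---|---|
| [ADH+19] | $n^7\lambda^{-4}\,\mathrm{poly}(1/\delta)$ | sufficient |
| [SY19] | $n^6\lambda^{-4}\,\mathrm{polylog}(n/\delta)$ | sufficient |
| [SY19] | $n^4\alpha^2\lambda^{-4}\,\mathrm{polylog}(n/\delta)$ | sufficient |
| Theorem 1.2 | $n^{5/2}\,\mathrm{poly}(\lambda^{-1},\log(n/\delta))$ | sufficient |
| Theorem 1.3 | $n^{5/2-\gamma}$, with $\lambda\ge n^{-\gamma}$ | not sufficient |

**Theorem 1.2** (Informal version of Theorem 3.7). *If $\kappa=\widetilde O(\min\{\epsilon,1\}/\sqrt n)$ and*
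$$m\ge\kappa^{-2}\Big(\frac{n^{5/2}}{\epsilon}+\frac{n^2}{\epsilon^2}\Big)\,\mathrm{poly}\big(\lambda^{-1},\log(n/\epsilon\delta)\big),$$
*then (1) holds with probability $1-\delta$.*

**Theorem 1.3** (Informal version of Theorem 4.1). *For every small $\gamma>0$ there are data sets with $\lambda\ge n^{-\gamma}$ and the following property. Whenever $n^{2+\gamma}\le\kappa^2m\le n^{5/2-\gamma}$, with high probability the training error at some step exceeds its predicted value by $n^{5/2-\gamma}/(\kappa^2m)\ge1$.*

Consequently, no width bound of the form $\kappa^{-2}n^c\,\mathrm{poly}(\lambda^{-1},\epsilon^{-1},\delta^{-1},\log n)$ with $c<5/2$ implies (1). Throughout the range of Theorem 1.3, the two theorems determine the error up to a factor $n^{O(\gamma)}$. We do not optimize the power of $1/\lambda$, so the earlier bounds can be better when $\lambda$ is very small.

### 1.2 Technical Overview

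Put $M=\kappa\sqrt m$ and ignore powers of $\lambda$. Relative to its initial scale, a typical neuron moves a distance $R=\sqrt n/M$. A $1/n$ fraction of the neurons may move $\sqrt n$ times as far.

For the upper bound we keep the inductive framework of [DZPS19] and the use of Bernstein's inequality from [SY19]. Those proofs give all neurons the same radius and count activation changes in absolute value. We give each neuron its own radius, which is a Lipschitz function of its initial position. Neurons with opposite output signs cross a ReLU kink in opposite directions, and we show that these crossings cancel to first order. The relative change of the Gram matrix is then $R+nR^2$. Multiplying by $\|y\|_2\le\sqrt n$ gives the error $n/M+n^{5/2}/M^2$.

The radii are controlled by a frequency decomposition in the spirit of the large sieve. The near-orthogonality of high frequencies on separated data is familiar, in Hermite form, from eigenvalue bounds such as those of [OS20].

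For the lower bound we put striped labels on a grid. As with the periodic targets of Shamir [Sha18], only weights aligned with the stripes feel a strong gradient. These weights form roughly a $1/n$ fraction of the neurons, and they do almost all the learning. They move a distance $\sqrt nR$, and on average their gradients weaken. This slows training by a relative amount $nR^2$.

### 1.3 Open Problems

**Open Problem 1.4.** What is the optimal dependence on $\lambda$, and on $\epsilon$ for $\epsilon\ll1$?

**Open Problem 1.5.** Our example has $\alpha=\Theta(n)$. What is the optimal width in terms of both $n$ and $\alpha$?

**Roadmap.** Section 2 sets up the dynamics. Section 3 proves the upper bound, and Section 4 proves the lower bound. Appendix A states the concentration inequality that we use.

**Notation.** Unmarked norms are Euclidean or operator norms, and $\|v\|_H=(v^\top Hv)^{1/2}$. The vector $|v|$ is the entrywise absolute value of $v$. We write $\Phi$ for the standard normal distribution function, $\mathbf e_i$ for basis vectors, and $\Pi_V$ for the orthogonal projection onto $V$. The average over the $m$ neurons is $\mathbb E_m$, and $\|X\|_m=(\mathbb E_m\|X\|^2)^{1/2}$. The expectation over one random neuron is $\mathbb E$.

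## 2 Problem Formulation

We use the model of [ADH+19, SY19]. There are $n\ge2$ samples with $\|x_i\|=1$ and $|y_i|\le1$. The predictions are
$$u_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r^\top x_i,0\}.$$
The signs $a_r\in\{\pm1\}$ are uniform and the initial weights are $\mathcal N(0,\kappa^2I)$, all independent. Gradient descent on $\frac12\|y-u\|^2$ trains the $w_r$. We allow any step size $0<\eta\le1/n$. Since $\operatorname{tr}H=n/2$, we have $\eta\|H\|\le1/2$ and $\lambda\le1/2$.

Let $e(k)=y-u(k)$ and
$$\xi(k)=e(k)-(I-\eta H)^ky.$$
The main term of (1) is $\|(I-\eta H)^ky\|$, so $\|\xi(k)\|\le\epsilon$ implies (1).

For $v\in\mathbb R^n$ define
$$\sigma_i(w)=\mathbf 1_{w^\top x_i\ge0},\qquad G_v(w)=\sum_iv_i\sigma_i(w)x_i,\qquad N_v(w,h)=\sum_i|v_i|\mathbf 1_{|w^\top x_i|\le h}.$$
These satisfy
$$\mathbb E\|G_v\|^2=\|v\|_H^2,\qquad \|G_v(w)\|\le\|v\|_1\le\sqrt{n/\lambda}\,\|v\|_H,\qquad \|G_v(w')-G_v(w)\|\le N_v(w,\|w'-w\|). \tag{2}$$

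From now on **all weights are divided by $\kappa$**, so $w_r=w_r(0)$ is standard Gaussian. With $M=\kappa\sqrt m$ and $c(k)=\eta e(k)/M$, gradient descent reads
$$w_r(k+1)=w_r(k)+a_rG_{c(k)}(w_r(k)). \tag{3}$$
We interpolate $w_r(t)$ linearly between integer times and usually drop the index $r$. Integrating the derivative of the ReLU along one step gives the exact identity
$$e(k+1)=e(k)-\eta\widetilde H(k)e(k),\qquad v^\top\widetilde H(k)v'=\int_k^{k+1}\mathbb E_m\big[G_v(w(t))^\top G_{v'}(w(k))\big]\,dt. \tag{4}$$

## 3 Five Halves Suffices

Fix $\delta,R\in(0,1)$ and let $\Lambda=\lambda^{-1}\log(2n/\delta R)$. In this section $P$ denotes a factor $\Lambda^{O(1)}$ with an absolute exponent, which may change between occurrences. We assume
$$R\le\Lambda^{-C}n^{-1/2} \tag{5}$$
for a large absolute constant $C$.

### 3.1 Bounding the gradient near a kink

**Fact 3.1.** *At most $O(\lambda^{-3})$ data points lie within distance $\lambda/4$ of any subspace of dimension at most three.*

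*Proof.* If $x_i$ and $x_j$ form an angle $\vartheta$, where $i\ne j$, then
$$2\lambda\le\|\mathbf e_i-\mathbf e_j\|_H^2=1-(1-\vartheta/\pi)\cos\vartheta\le\tfrac32\|x_i-x_j\|.$$
So the projections of the points in question are $\lambda/2$-separated in a unit ball of dimension at most three. ∎

Let $D=\lceil2\log n\rceil$ and $B=10D/\lambda$, and define
$$\chi(x)=\frac{\sin2Bx}{\pi x}\Big(\frac{\sin(Bx/D)}{Bx/D}\Big)^D.$$
The Fourier transform $\hat\chi$ is the convolution of $\mathbf 1_{[-2B,2B]}$ with a probability measure on $[-B,B]$. Hence $\hat\chi=1$ on $[-B,B]$. Also $\|\chi\|_\infty\le B$, $\int_{|x|>1}|\chi|\le n^{-2}$ and $\|\chi\|_1\le3B$.

**Lemma 3.2** (High frequencies). *Let $f_i$ be indicators of intervals or half-lines. Let $\nu_i$ be signed measures of total variation at most $9B^2$ with $\hat\nu_i=1$ on $[-B,B]$, and put $\psi_i=f_i-f_i*\nu_i$. For any subspace $V$ of dimension at most two, any $z\in V$ and any vectors $v_i$,*
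$$\mathbb E\Big[\big\|\textstyle\sum_i\psi_i(w^\top x_i)v_i\big\|^2\,\Big|\,\Pi_Vw=z\Big]\le P\sum_i\|v_i\|^2.$$

*Proof.* We have $|\psi_i|\le P$. Fix $j$, and suppose that $x_i$ is at distance $s\ge\lambda/4$ from $V+\mathbb Rx_j$. Given the projection of $w$ onto that space, $w^\top x_i$ is Gaussian with variance $s^2$. By Fourier inversion, the conditional mean of $\psi_i(w^\top x_i)$ is at most
$$\int\frac{|1-\hat\nu_i(x)|}{|x|}e^{-s^2x^2/2}\,dx\le Pe^{-s^2B^2/2}\le Pn^{-2}$$
in absolute value. By Fact 3.1, this covers all but $P$ indices $i$. So the symmetric matrix with entries $\big|\mathbb E[\psi_i(w^\top x_i)\psi_j(w^\top x_j)\mid\Pi_Vw=z]\big|$ has row sums at most $P$. Its operator norm is therefore at most $P$. ∎

**Lemma 3.3** (Conditioning on kinks). *If $\dim V\le2$, $z\in V$ and $\|z\|\le1$, then $\mathbb E[\|G_v(w)\|^2\mid\Pi_Vw=z]\le P\|v\|_H^2$.*

*Proof.* Let $\chi_V$ be the product of copies of $\chi$ in orthonormal coordinates on $V$, and put
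$$G^{\rm lo}(w)=\int_VG_v(w-z')\chi_V(z')\,dz'.$$
The image of $\chi_V$ under $z'\mapsto x_i^\top z'$ is a measure $\nu_i$ as in Lemma 3.2. Thus $G_v-G^{\rm lo}$ has conditional second moment at most $P\|v\|^2$. Moreover,
$$\|G^{\rm lo}(w)\|\le B^2\int_{\|z'\|_\infty\le1}\|G_v(w-z')\|\,dz'+6Bn^{-2}\|v\|_1.$$
The Gaussian density on $V$ is bounded below on the ball of radius three. So the integral has conditional second moment $O(\mathbb E\|G_v\|^2)$. Finally, $\|v\|^2\le\|v\|_H^2/\lambda$. ∎

### 3.2 Bounding the movement of each neuron

**Lemma 3.4** (A radius for each neuron). *Let $p_1,p_2,\dots$ and $b\ge0$ be finitely many vectors in $\mathbb R^n$ with $\sum_l\|p_l\|_H+\|b\|\le10R/\sqrt\lambda$. There is a $\frac14$-Lipschitz function $\rho:\mathbb R^d\to(0,1]$ such that*

1. *$4R+\sum_l\|G_{p_l}(w)\|+N_b(w,\rho(w))\le\rho(w)$ for every $w$;*
2. *$\mathbb E\,N_v(w,10\rho(w))^2\le P(R+nR^2)\|v\|^2$ for every $v$.*

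*Proof.* Define
$$\rho(w)=2\sup_{w',\,h\ge0}\Big[4R+\sum_l\|G_{p_l}(w')\|+N_b(w',h)-\tfrac18(\|w-w'\|+h)\Big].$$
This function is $\frac14$-Lipschitz. Taking $w'=w$ and $h=\rho(w)$ gives Part 1. Let $b'=b+\sum_l|p_l|$, so that $\|b'\|\le10R/\lambda$. By (5), $2B\|b'\|_1\le1/16$ and $\rho\le1$.

*Second moment of $\rho$.* Let $\Psi_h(w)=\sum_ib'_i(\mathbf 1_{[-h,h]}-\mathbf 1_{[-h,h]}*\chi)(w^\top x_i)$. Then
$$N_{b'}(w,h)\le2hB\|b'\|_1+|\Psi_h(w)|\le h/16+|\Psi_h(w)|.$$
Put $h'=\|w-w'\|+h$. By (2), the bracket defining $\rho$ is at most
$$4R+\sum_l\|G_{p_l}(w)\|+N_{b'}(w,h')-h'/8.$$
If $h'\ge1$, the last two terms have a nonpositive sum. Otherwise, round $h'$ up to an element of $\mathcal D=\{R,2R,4R,\dots\}\cap[R,2]$ that is at most $2h'+R$. This gives
$$\rho(w)\le10R+2\sum_l\|G_{p_l}(w)\|+2\sum_{h\in\mathcal D}|\Psi_h(w)|.$$
Lemmas 3.2 and 3.3 now imply
$$\mathbb E[\rho^2\mid\Pi_Vw=z]\le PR^2\qquad(\dim V\le2,\ \|z\|\le1). \tag{6}$$

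*Part 2.* Let $I$ be a single index, or a pair $\{i,j\}$ with $x_i$ at distance at least $\lambda/4$ from $\mathbb Rx_j$. Put $g=\max_{i\in I}|w^\top x_i|$. For every $h>0$,
$$\Pr[g\le h]\le Ph^{|I|},\qquad\mathbb E[\rho^2\mathbf 1_{g\le h}]\le PR^2h^{|I|}.$$
The first bound holds because the joint density is at most $P$. For the second, apply (6) with $V=\operatorname{span}\{x_i:i\in I\}$ if $h\le\lambda/10$, and with $V=\{0\}$ otherwise. Splitting dyadically in $g$ and using Markov's inequality,
$$\Pr[g\le10\rho]\le PR^{|I|}+\sum_{h\in\{R,2R,4R,\dots\},\ h\le10}PR^2h^{|I|-2}\le PR^{|I|}.$$
By Fact 3.1, each $j$ forms such a pair with all but $P$ indices. Hence the matrix with entries $\Pr[\,|w^\top x_i|,|w^\top x_j|\le10\rho\,]$ has row sums at most $P(R+nR^2)$. This proves Part 2. ∎

### 3.3 Bounding changes of the Gram matrix along training

**Proposition 3.5.** *Assume (5) and $m\ge n^{5/2}$. With probability at least $1-\delta$, the following holds with*
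$$\zeta=P\big(R+nR^2+n^{5/4}/\sqrt m\big).$$
*For every finite sequence $c(0),\dots,c(K-1)$ with $\sum_k\|c(k)\|_H\le R$, the iteration (3) satisfies, for all $t,t'\in[0,K]$ and all $v,v'$,*

1. *$\|G_v(w(t))-G_v(w)\|_m^2\le\zeta\|v\|^2$;*
2. *$\big|\mathbb E_m[G_v(w(t))^\top G_{v'}(w(t'))]-v^\top Hv'\big|\le\zeta\|v\|_H\|v'\|_H$.*

*Proof.* **Discretization.** Let $\bar c(t)$ be the polygonal path from $0$ with increments $c(k)$. Cut it into $q=\lceil\sqrt{n/\lambda}\rceil$ arcs of equal $H$-length, with chords $p_1,\dots,p_q$. Fix $t$, and put $c=\bar c(t)$ and $b=\sum_k|c(k)|$. Fix test vectors with $\|v\|_H\le1$ and $\|v'\|\le1$.

Round all coordinates of $(p_1,\dots,p_q,c,b,v,v')$ to multiples of $R^2/(qn)$, rounding $b$ upward, and keep the same names. There are at most $\exp(Pn^{3/2})$ rounded tuples. Each vector moves by at most $R^2/q$ in $\ell_1$. By (2), rounding the test vectors changes the quantities to be bounded by at most $PR^2$.

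For each rounded tuple, take $\rho$ from Lemma 3.4, applied to the list $p_1,\dots,p_q,c,Rv$ and to $b$. We claim that, for every neuron and every $t'\in[0,K]$,
$$\|w(t')-w\|\le\rho(w),\qquad\|w(t')-w-aG_{\bar c(t')}(w)\|\le N_b(w,\rho(w)). \tag{7}$$
By (2), the first bound at all integer times before $t'$ implies the second at $t'$. Also by (2), $\|G_{\bar c(t')}(w)\|\le\sum_{l\le q}\|G_{p_l}(w)\|+2R$. So the second bound and Lemma 3.4(1) imply the first at $t'$. Induction proves (7).

**Cancellation at a kink.** For each $j$ we estimate the average of
$$X_j=(\sigma_j(w(t))-\sigma_j(w))\,x_j^\top G_v(w).$$
Write $w=w^\circ+gx_j$ with $w^\circ\perp x_j$, and set
$$\rho^\circ=\rho(w^\circ),\qquad\beta=x_j^\top G_c(w^\circ),\qquad A_j=(\mathbf 1_{g+a\beta\ge0}-\mathbf 1_{g\ge0})\,x_j^\top G_v(w^\circ).$$
The symmetry $(g,a)\mapsto(-g,-a)$ shows that $\mathbb EA_j=0$.

If $|g|>2\rho^\circ$, then $\rho(w)<|g|$ and $|\beta|<|g|$, so $X_j=A_j=0$. If $|g|\le2\rho^\circ$, then $\rho^\circ/2\le\rho(w)\le3\rho^\circ/2$. In this case (2) and (7) give
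$$|x_j^\top(w(t)-w)-a\beta|\le\mathcal E:=N_{b+|c|}(w^\circ,4\rho^\circ)+R^2.$$
In both cases, therefore,
$$|X_j-A_j|\le Y_j:=\mathbf 1_{|g|\le4\rho(w)}N_v(w,4\rho(w))+\|G_v(w^\circ)\|\,\mathbf 1_{|g+a\beta|\le\mathcal E}.$$

Both $\beta$ and $\mathcal E$ depend only on $w^\circ$. Integrating over $g$ bounds the mean of the last term by $\mathbb E[\|G_v(w^\circ)\|\mathcal E]$. The part $R^2$ of $\mathcal E$ contributes at most $PR^2$, by Lemma 3.3. For the other part, Lemma 3.4(1) gives
$$R\|G_v(w^\circ)\|\le\rho^\circ\le3\Pr\nolimits_g[|g|\le\rho^\circ].$$
On the event $|g|\le\rho^\circ$ we have $\rho^\circ\le2\rho(w)$, so $N_{b+|c|}(w^\circ,4\rho^\circ)\le N_{b+|c|}(w,10\rho(w))$. Thus
$$\mathbb EY_j\le3\,\mathbb E\big[\mathbf 1_{|w^\top x_j|\le10\rho}N_{v^*}(w,10\rho)\big]+PR^2,\qquad v^*=|v|+(b+|c|)/R.$$
Note that $\|v^*\|\le P$. For any unit vector $v''$, Cauchy–Schwarz and Lemma 3.4(2) give
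$$\sum_j|v''_j|\,\mathbb EY_j\le3\,\mathbb E\big[N_{v''}(w,10\rho)N_{v^*}(w,10\rho)\big]+P\sqrt nR^2\le P(R+nR^2). \tag{8}$$

**Concentration.** For a fixed tuple, $A_j$ and $Y_j$ are fixed functions of the initial pair $(w,a)$. They are bounded by $P\sqrt n$, and their second moments are at most $P$ by Lemmas 3.3 and 3.4. The functions $\|G_v(w)\|^2$ and $N_{v'}(w,\rho)^2$ are bounded by $Pn$ and have second moments at most $Pn$.

Apply Lemma A.1 and a union bound over the tuples and over $j$. With probability $1-\delta$, the averages of $A_j$ and $Y_j$ are within $Pn^{3/4}/\sqrt m$ of their means. The other two averages are within $Pn^{5/4}/\sqrt m$ of theirs.

The bound on $N_{v'}^2$, together with (2) and (7), proves Part 1. The bound on $\|G_v\|^2$ proves Part 2 for $t=t'=0$, by polarization. Let $D_v(t)=G_v(w(t))-G_v(w)$. By (8), for every unit vector $v''$,
$$\big|\mathbb E_m[D_{v''}(t)^\top G_v(w)]\big|=\Big|\sum_jv''_j\,\mathbb E_mX_j\Big|\le\zeta.$$
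Expanding $(G_v+D_v(t))^\top(G_{v'}+D_{v'}(t'))$ proves Part 2, after enlarging $P$. ∎

### 3.4 Main result

**Lemma 3.6.** *Suppose that the conclusion of Proposition 3.5 holds with $R\ge10\sqrt{n/\lambda}/M$ and $\zeta\le1/4$, and that $\|u(0)\|\le\sqrt n$. Then $\|e(k)\|$ is nonincreasing, and for every $K$,*
$$\|\xi(K)\|^2+\eta\sum_{k<K}\|\xi(k)\|_H^2\le\|u(0)\|^2+40\zeta^2n.$$

*Proof.* Suppose $\sum_{k'\le k}\|c(k')\|_H\le R$. By (4), $|v^\top(\widetilde H(k)-H)v'|\le\zeta\|v\|_H\|v'\|_H$ for all $v,v'$. Since $\eta\|H\|\le1/2$,
$$\|e(k+1)\|^2\le\|e(k)\|^2-\eta\big(2(1-\zeta)-\tfrac12(1+\zeta)^2\big)\|e(k)\|_H^2\le\|e(k)\|^2-\tfrac\eta2\|e(k)\|_H^2.$$
Hence $\|e(k)\|-\|e(k+1)\|\ge\eta\sqrt\lambda\,\|e(k)\|_H/4$. The same holds at all earlier steps, so
$$\sum_{k'\le k}\|c(k')\|_H\le\frac{4\|e(0)\|}{\sqrt\lambda M}.$$
The next increment, like the first one, has $H$-norm at most $\|e(0)\|/M$. As $\|e(0)\|\le2\sqrt n$, the supposition holds for all $k$ by induction. We also obtain $\eta\sum_k\|e(k)\|_H^2\le8n$.

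Next,
$$\xi(k+1)=(I-\eta H)\xi(k)-\eta(\widetilde H(k)-H)e(k). \tag{9}$$
With $x=\|\xi(k)\|_H$ and $z=\zeta\|e(k)\|_H$, this gives
$$\|\xi(k+1)\|^2-\|\xi(k)\|^2\le\eta\big(-2x^2+2xz+\tfrac12(x+z)^2\big)\le\eta(-x^2+5z^2).$$
Sum over $k$ and use $\xi(0)=-u(0)$. ∎

**Theorem 3.7.** *There is an absolute constant $C'$ with the following property. Let $0<\epsilon\le\sqrt n$ and $\Lambda_0=\lambda^{-1}\log(2n/\epsilon\delta)$, and suppose that*
$$\kappa\le\frac{\min\{\epsilon,1\}}{\sqrt{8n\log(4n/\delta)}},\qquad m\ge\Lambda_0^{C'}\kappa^{-2}\Big(\frac{n^{5/2}}\epsilon+\frac{n^2}{\epsilon^2}\Big).$$
*Then with probability at least $1-\delta$, we have $\|y-u(k)-(I-\eta H)^ky\|\le\epsilon$ for all $k\ge0$.*

*Proof.* Each $u_i(0)/\kappa$ is $1$-subgaussian. So with probability $1-\delta/2$,
$$\|u(0)\|\le\kappa\sqrt{2n\log(4n/\delta)}\le\epsilon/2.$$
Apply Proposition 3.5 with failure probability $\delta/2$ and
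$$R=\Lambda_0^{-C''}\min\{\epsilon n^{-1/2},\ \epsilon^{1/2}n^{-3/4}\},$$
where $C''$ is a large constant and $C'\gg C''$. Condition (5) holds. The hypotheses give $R\ge10\sqrt{n/\lambda}/M$ and $m\ge\Lambda_0^{C'}n^{7/2}/\epsilon^2$. Hence $\zeta\le\epsilon/(13\sqrt n)$, and Lemma 3.6 gives $\|\xi(k)\|\le\epsilon$. ∎

## 4 Five Halves Is Necessary

**Theorem 4.1.** *Fix $\gamma\in(0,1/4)$. For infinitely many $n$ there is a data set with $\|x_i\|=1$, $|y_i|\le1$ and $\lambda\ge n^{-\gamma}$ that has the following property. Let*
$$0<\eta\le1/n,\qquad n^{-\log n}\le\kappa\le n^{-1/2},\qquad n^{2+\gamma}\le\kappa^2m\le n^{5/2-\gamma}.$$
*Then there is a step $K$ at which, with probability $1-o(1)$,*
$$\|y-u(K)\|\ge\|(I-\eta H)^Ky\|+\frac{n^{5/2-\gamma}}{\kappa^2m}.$$

### 4.1 The data

Let $C_0$ be a large absolute integer, fix an integer $\ell\ge32C_0/\gamma$, and let the integer $L$ tend to infinity.

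*Table 2: Parameters of the construction.*

| Symbol | Choice | Meaning |
|---|---|---|
| $\tau$ | $L^{-12}$ | grid spacing |
| $\mu$ | $L^{C_0}$ | copies of each grid point |
| $n_0,\ n$ | $(2L+1)^\ell,\ \mu n_0$ | grid points, samples |
| $K,\ T$ | $\lceil\mu^{-4}/\eta\rceil,\ \eta K$ | steps, elapsed time |
| $s,\ s_t$ | $T\sqrt n/M,\ st/K$ | scale of a typical neuron's movement |
| $S$ | $\sqrt n\,s$ | scale of the largest movement |

In this section $P$ denotes a factor $L^{O(1)}$ whose exponent is absolute and **depends on neither $C_0$ nor $\ell$**. All bounds hold for sufficiently large $L$. We choose $C_0$ so that each of the finitely many factors $P$ below is at most $\mu^{1/4}$. Since $\mu^{32}\le n^\gamma$, the hypotheses of the theorem imply
$$\mu^{-4}\le T\le2\mu^{-4},\qquad\mu^{12}n^{-1/4}\le S\le\mu^{-12},\qquad m\ge n^3,\qquad K\ge\mu. \tag{10}$$

Fix a smooth function $\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\psi$ be its $\ell$-fold tensor product. Let $z_1,\dots,z_n$ list each point of $\mathbb Z^\ell\cap[-L,L]^\ell$ exactly $\mu$ times, and write $z^{(1)}$ for the first coordinate of $z$. Define
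$$\tilde x_i=(1,\ \tau z_i,\ \tau\mathbf e_i)\in\mathbb R^{1+\ell+n},\qquad x_i=\frac{\tilde x_i}{\|\tilde x_i\|},\qquad y_i=\frac{\|\tilde x_i\|}2(-1)^{z_i^{(1)}}\psi(z_i/L).$$
Since $1\le\|\tilde x_i\|\le2$, we have $|y_i|\le1$. We call the first $1+\ell$ coordinates *shared* and the others *private*. The private coordinates alone give $\mathbb E\|G_v\|^2\ge\tau^2\|v\|^2/8$ for every $v$. Hence $\lambda\ge\tau^2/8\ge n^{-\gamma}$.

For vectors in $\mathbb R^{1+\ell+n}$, a bar denotes the shared part. Write $w=(\bar w,\omega)$ with $\bar w=(b,\theta)\in\mathbb R\times\mathbb R^\ell$. Then
$$\sigma_i(w)=\mathbf 1_{q_i(\bar w)+\omega_i\ge0},\qquad q_i(\bar w)=b/\tau+\theta^\top z_i.$$
From now on $v=y/\sqrt n$. We split $\bar G_v=F+Z$ into a smooth field and a noise term:
$$F(\bar w)=\sum_iv_i\Phi(q_i(\bar w))\bar x_i,\qquad Z(\bar w,\omega)=\sum_iv_i\big(\sigma_i(w)-\Phi(q_i(\bar w))\big)\bar x_i.$$
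Let $U=\|F\|^2$. The derivatives of $F$ of order at most three are bounded by $P\sqrt n$, and those of $U$ by $Pn$. Also $\|\nabla U\|\le P\sqrt n\|F\|$.

### 4.2 The smooth field weakens as neurons follow it

**Lemma 4.2.** *We have $\mathbb E\|F\|+\mathbb E\|\nabla F\|\le P\mu/\sqrt n$ and $Q:=\mathbb E[(F\cdot\nabla)^2U]\le-\mu n$.*

*Proof.* Implied constants in this proof may depend on $\ell$. Put $\beta=b/\tau$, $\psi_0=\psi$, and $\psi_j(x)=x^{(j)}\psi(x)$ for $1\le j\le\ell$. Then
$$F=\frac\mu{2\sqrt n}(f_0,\tau Lf_1,\dots,\tau Lf_\ell),\qquad f_j=\sum_{z\in\mathbb Z^\ell}(-1)^{z^{(1)}}\psi_j(z/L)\,\Phi(\beta+\theta^\top z).$$

*First moments.* For a smooth compactly supported $\varphi$, let $h(x)=\sum_z(-1)^{z^{(1)}}\varphi(z/L)e^{\mathrm ix^\top z}$. By Poisson summation,
$$|h(x)|\lesssim L^\ell\big(1+L\operatorname{dist}(x,\pi\mathbf e_1+2\pi\mathbb Z^\ell)\big)^{-2\ell}.$$
Within distance one of $\pi\mathbf e_1$, the density of $r\theta$ modulo $2\pi\mathbb Z^\ell$ is bounded uniformly in $r\in\mathbb R$, because this region stays away from $2\pi\mathbb Z^\ell$. Outside this region, $|h|\lesssim1$. So $\mathbb E|h(r\theta)|\lesssim1$. Using also the Lipschitz bound on $h$,
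$$\mathbb E|h(r\theta)-h(0)|\lesssim\min\{1,|r|L^{\ell+1}\}.$$
Fourier inversion gives
$$\sum_z(-1)^{z^{(1)}}\varphi(z/L)\Phi(\beta+\theta^\top z)=h(0)\Phi(\beta)+\int\frac{h(r\theta)-h(0)}{2\pi\mathrm ir}e^{\mathrm ir\beta-r^2/2}\,dr.$$
Hence this sum and its $\beta$-derivative both satisfy $\mathbb E\sup_\beta|\cdot|\lesssim\log L$. A $\theta$-derivative is $L$ times such a $\beta$-derivative, with a different $\varphi$. This proves the first assertion.

*The sign of $Q$.* We have
$$F\cdot\nabla=\frac\mu{2\sqrt n}\Big(\tau^{-1}f_0\partial_\beta+\tau L\sum_{j\ge1}f_j\partial_{\theta_j}\Big),\qquad U=\frac{\mu^2}{4n}\Big(f_0^2+\tau^2L^2\sum_{j\ge1}f_j^2\Big).$$
Expand $(F\cdot\nabla)^2U$. Only the terms involving $f_0$ alone carry a negative power of $\tau$. Every other term has an undifferentiated factor, whose mean absolute value is $O(\log L)$. The rest of that term is $O(L^6n_0^3)$, apart from the common prefactor. Therefore
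$$\frac{16n^2}{\mu^4}Q=\mathbb E[(f_0\partial_b)^2f_0^2]+O(L^7n_0^3).$$
Gaussian integration by parts in $b$ gives
$$\mathbb E[(f_0\partial_b)^2f_0^2]=-2\,\mathbb E[f_0^2(\partial_bf_0)^2]+\tfrac12\mathbb E[(b^2-1)f_0^4].$$
The last term is $O(n_0^3\log L)$.

Suppose that $\|\theta-4\mathbf e_1\|_1\le1/(2L)$ and $|\beta|\le1/2$. Then $|\beta+\theta^\top z-4z^{(1)}|\le1$ on the grid. Since $\Phi'(1)-2\sum_{j\ge1}\Phi'(4j-1)>1/5$, the layer $z^{(1)}=0$ dominates, and $\partial_\beta f_0\gtrsim n_0/L$. It follows that $|f_0|\gtrsim n_0/L$ on at least half of this range of $\beta$. These pairs $(b,\theta)$ have probability $\gtrsim\tau/n_0$. So
$$\mathbb E[f_0^2(\partial_bf_0)^2]\gtrsim\frac\tau{n_0}\cdot\tau^{-2}\Big(\frac{n_0}L\Big)^4=L^8n_0^3.$$
For large $L$ we conclude that $Q\le-\mu^4n_0^3/n^2=-\mu n$. ∎

### 4.3 The residual is nearly constant up to step $K$

**Lemma 4.3.** *For $k\le2K$ we have $\|v\|_H\le P\sqrt\mu$ and $\|(I-\eta H)^kv-v\|_H\le P/\mu$. With probability $1-o(1)$, the following also hold.*

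1. *$\|u(0)\|\le P$, $\max_k\|e(k)\|\le2\sqrt n$, $\max_k\|\xi(k)\|\le S\sqrt n$, and $\frac1K\sum_{k<K}\|\xi(k)\|_H\le S\sqrt n$.*
2. *$c(k)=\frac sK(v+d(k))$, where $d(k)=e(k)/\sqrt n-v$ satisfies $\frac1K\sum_{k<K}\|d(k)\|_H\le P/\mu$.*
3. *Both conclusions of Proposition 3.5 hold for gradient descent on $[0,K]$, with $\zeta\le P\mu S^2$.*

*Proof.* Given $\bar w$, the $\sigma_i$ are independent. Hence
$$|(Hv)_i|=|\mathbb E[\sigma_ix_i^\top G_v]|\le\mathbb E\|F\|+2|v_i|\le P\mu/\sqrt n.$$
So $\|v\|_H^2\le\|Hv\|\le P\mu$. Diagonalizing $H$ gives $\|(I-\eta H)^kv-v\|_H^2\le\eta k\|Hv\|^2\le P\mu^{-2}$.

We apply Proposition 3.5 twice, with $\delta=1/n$. Both radii will lie between $1/n$ and $\mu^{-7}n^{-1/2}$. So $\Lambda\le L^{25}$, condition (5) holds, and $R\le nR^2$. By (10) and $\kappa\le n^{-1/2}$,
$$n^{5/4}/\sqrt m\le n^{-1/4}S/T\le S^2.$$

First take $R=10\sqrt{n/\lambda}/M$, which gives $\zeta\le P\mu^8S^2$. Subgaussianity gives $\|u(0)\|\le P$. The right side of Lemma 3.6 is then at most $P+P\mu^{16}S^4n\le TS^2n$. This proves Part 1, and Part 2 follows.

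Part 2 gives $\sum_{k<K}\|c(k)\|_H\le P\sqrt\mu\,s$. A second application, with this deterministic radius, proves Part 3. ∎

### 4.4 Main result

The following lemma is proved in Section 4.5.

**Lemma 4.4** (The Gram matrix shrinks along the labels). *With probability $1-o(1)$, for all $t\in[0,K]$,*
$$\|G_v(w(t))\|_m^2\le\|v\|_H^2-\tfrac12\mu ns_t^2+P\sqrt\mu\,S^2.$$

*Proof of Theorem 4.1.* Apply the inequality $x^\top x'\le\frac12(\|x\|^2+\|x'\|^2)$ in (4), and then Lemma 4.4. Since $\frac1K\sum_{k<K}s_k^2\ge s^2/4$,
$$\frac1K\sum_{k<K}v^\top(H-\widetilde H(k))v\ge\mu S^2/8-P\sqrt\mu\,S^2.$$
Let $g=(I-\eta H)^Ky$. Unrolling (9) gives
$$g^\top\xi(K)\ge-\sqrt n\,\|u(0)\|+\frac{nT}K\sum_{k<K}\big((I-\eta H)^{2K-1-k}v\big)^\top(H-\widetilde H(k))(v+d(k)).$$
By Lemma 4.3, replacing both outer vectors by $v$ changes the average over $k$ by at most $\zeta\cdot P\sqrt\mu\cdot P/\mu\le P\sqrt\mu\,S^2$. Using (10), we obtain
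$$g^\top\xi(K)\ge nT\mu S^2/10-P\sqrt n\ge nTS^2.$$
Finally, $\|e(K)\|\ge\|g\|+g^\top\xi(K)/\|g\|$ and $0<\|g\|\le\sqrt n$. So
$$\|e(K)\|-\|g\|\ge\sqrt n\,TS^2=\frac{T^3n^{5/2}}{M^2}\ge\frac{n^{5/2-\gamma}}{\kappa^2m}.\qquad∎$$

### 4.5 Technical claims

Define the deterministic numbers $h_i=\frac\eta M\sum_{k<K}|((I-\eta H)^ky)_i|$. They satisfy $\sum_ih_i\le S\le1$.

**Claim 4.5** (Initialization). *With probability $1-o(1)$, every neuron has $\|\bar w\|\le n/2$. Moreover, for every neuron, all $h\ge0$ and all $\|\bar w'\|,\|\bar w''\|\le n$,*
$$\#\{i:|q_i(\bar w')+\omega_i|\le h+h_i\}\le P(nh+1), \tag{11}$$
$$\|Z(\bar w',\omega)\|\le P,\qquad\|Z(\bar w',\omega)-Z(\bar w'',\omega)\|\le P\big(\sqrt n\|\bar w'-\bar w''\|+n^{-1/2}\big). \tag{12}$$
*In addition, at initialization,*
$$\mathbb E_m\|F\|+\mathbb E_m\|\nabla F\|\le P\mu/\sqrt n,\qquad\|F\|_m\le P\sqrt\mu,\qquad\|G_v\|_m^2\le\|v\|_H^2+S^2, \tag{13}$$
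$$|\mathbb E_m(F\cdot\nabla)^2U-Q|\le n,\qquad\sum_i\big(\mathbb E_m[a\sigma_i\bar x_i^\top\nabla U]\big)^2\le1. \tag{14}$$

*Proof.* We have $\log m=O(\log^2n)$, which gives the bound on $\|\bar w\|$. For fixed $\bar w'$ and $h$, the count in (11) is a sum of independent indicators with mean at most $nh+1$. Each coordinate of $Z(\bar w',\omega)$ is a sum of independent centered terms bounded by $n^{-1/2}$.

Apply Lemma A.1 with $x=L$. Take a union bound over the neurons, an $n^{-3}$-net of points $\bar w'$, and dyadic $h\in[1/n,2]$. Each $q_i$ is $P$-Lipschitz, so (11) extends to all $\bar w'$ and $h$. The second bound in (12) follows from (11). It extends the first bound from the net to all $\bar w'$.

The first bound in (13) is Markov's inequality with Lemma 4.2. The second follows from $\|F\|\le\sqrt n$. The remaining bounds use $m\ge n^3$. The averages of $\|G_v\|^2$ and $(F\cdot\nabla)^2U$ have standard deviations at most $n^{-1/2}=o(S^2)$ and $P\sqrt n=o(n)$, respectively. Because the signs are independent, the sum in (14) has mean at most $n\,\mathbb E\|\nabla U\|^2/m\le P\mu/n$. ∎

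We now work on the events of Lemma 4.3 and Claim 4.5. Fix $t\in[0,K]$, and let $t^*$ be a multiple of $K/n$ nearest to $t$. Define
$$\Delta=\bar w(t)-\bar w,\qquad c^*=\frac\eta M\int_0^{t^*}(I-\eta H)^{\lfloor t'\rfloor}y\,dt',\qquad\Delta^*=a\bar G_{c^*}(w).$$
The vector $c^*$ takes at most $n+1$ deterministic values. Each has $\|c^*\|\le s$ and $\|c^*\|_H\le P\sqrt\mu\,s$.

**Claim 4.6** (Movement). *Every neuron has $\|\Delta\|,\|\Delta^*\|\le2S$ and $|\omega_i(t)-\omega_i|\le h_i+sS$. Moreover,*
$$\|\Delta-\Delta^*\|_m\le P\sqrt\mu\,sS,\qquad\|\Delta^*-as_tF\|_m+\|\Delta-as_tF\|_m\le Ps,\qquad\|\Delta\|_m\le P\sqrt\mu\,s.$$

*Proof.* The pointwise bounds follow from (2), (3) and Lemma 4.3(1). Recall the path $\bar c(t)$ with increments $c(k)$. By Lemma 4.3(3),
$$\|\Delta-a\bar G_{\bar c(t)}(w)\|_m\le\sqrt\zeta\sum_{k<K}\|c(k)\|\le P\sqrt\mu\,sS.$$
Replacing $t^*$ by $t$ changes $c^*$ by at most $S/n\le sS$ in $\ell_1$. So Lemma 4.3 gives $\|\bar c(t)-c^*\|_H\le2sS$ and $\|c^*-s_tv\|_H\le s$. At initialization, $\|G_{v'}\|_m\le2\|v'\|_H$ for all $v'$, by Lemma 4.3(3). The claim now follows from $\bar G_v=F+Z$, (12) and (13). ∎

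Write $F_t=F(\bar w(t))$ and $Z_t=Z(\bar w(t),\omega)$, with $\omega$ kept at its initial value. We decompose
$$\|G_v(w(t))\|_m^2-\|G_v(w)\|_m^2=C_1+C_2+C_3+C_4,$$
where
$$C_1=\|F_t\|_m^2-\|F_0\|_m^2,\qquad C_2=2\,\mathbb E_m[F_t^\top Z_t-F_0^\top Z_0],\qquad C_3=\|Z_t\|_m^2-\|Z_0\|_m^2,$$
and $C_4$ is the remainder, which comes from the private coordinates.

**Claim 4.7.** $|C_1-\frac12s_t^2Q|\le P\sqrt\mu\,S^2$.

*Proof.* We first expand the movement to second order. With $k=\lfloor t'\rfloor$,
$$\Delta=a\bar G_{\bar c(t)}(w)+\frac{as}K\int_0^t\big[\bar G_{v+d(k)}(w(k))-\bar G_{v+d(k)}(w)\big]\,dt'.$$
By Lemma 4.3, the contribution of $d(k)$ has $\|\cdot\|_m$-norm at most $s\sqrt\zeta\,P/\mu\le PsS$. By (11) and Claim 4.6, the movement of $\omega$ affects at most $P(nsS+1)$ activations. Hence, at every time and for every neuron,
$$\|\bar G_v(w(t))-F_t-Z_t\|\le P(S^2+n^{-1/2})\le PS^2. \tag{15}$$
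So, by (12), the $v$-part of the integrand is $F_k-F_0$ plus a vector of norm at most $P$. Taylor's theorem and Claim 4.6 give
$$\|F_k-F_0-as_k(\nabla F)F\|_m\le P\sqrt n\,(s+S\sqrt\mu\,s)\le PS.$$
Also $\frac sK\int_0^ts_{\lfloor t'\rfloor}\,dt'=\frac12s_t^2+O(s^2/K)$, and $K\ge\mu$. Altogether,
$$\Delta=a\bar G_{\bar c(t)}(w)+\tfrac12s_t^2(\nabla F)F+\mathcal R_1+\mathcal R_2,$$
where $\|\mathcal R_1\|_m\le PsS$, and $\|\mathcal R_2\|\le Ps$ for every neuron.

Now expand $U$:
$$C_1=\mathbb E_m[\nabla U^\top\Delta]+\tfrac12\mathbb E_m[\Delta^\top\nabla^2U\,\Delta]\pm Pn\,\mathbb E_m\|\Delta\|^3.$$
By Claim 4.6, the cubic term is at most $P\mu S^3\le S^2$. Replacing $\Delta$ by $as_tF$ in the quadratic term costs at most $Pn\cdot s\cdot\sqrt\mu\,s=P\sqrt\mu\,S^2$.

In the linear term we insert the expansion of $\Delta$. By (13), $\|\nabla U\|_m\le P\sqrt{n\mu}$ and $\mathbb E_m\|\nabla U\|\le P\mu$. So $\mathcal R_1$ contributes at most $P\sqrt\mu\,S^2$, and $\mathcal R_2$ contributes at most $P\mu s\le S^2$. By (14), the term $a\bar G_{\bar c(t)}(w)$ contributes at most $\|\bar c(t)\|\le2s\le S^2$.

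What remains is
$$\tfrac12s_t^2\,\mathbb E_m\big[\nabla U^\top(\nabla F)F+F^\top\nabla^2U\,F\big]=\tfrac12s_t^2\,\mathbb E_m(F\cdot\nabla)^2U.$$
By (14), this is within $S^2$ of $\frac12s_t^2Q$. ∎

**Claim 4.8.** $|C_2|+|C_4|\le PS^2$.

*Proof.* By Taylor's theorem, (13) and Claim 4.6,
$$\mathbb E_m\|F_t\|\le\mathbb E_m\big[\|F\|+\|\nabla F\|+P\sqrt n\|\Delta\|^2\big]\le P\mu/\sqrt n\le S^2.$$
Together with $\|Z_t\|\le P$, this bounds $C_2$. By (15), it also gives
$$\big|\,\|\bar G_v(w(t))\|_m^2-\|F_t+Z_t\|_m^2\,\big|\le PS^2.$$
The rest of $C_4$ is the change in the squared norm of the private part of $G_v$. Each changed activation alters this squared norm by at most $1/n$. By (11), the average change is at most $P(\mathbb E_m\|\Delta\|+sS+1/n)\le S^2$. ∎

**Claim 4.9.** $|C_3|\le P\sqrt\mu\,S^2$.

*Proof.* Let $Z^*=Z(\bar w+\Delta^*,\omega)$. By (12) and Claim 4.6, replacing $Z_t$ by $Z^*$ in $C_3$ costs at most $P\sqrt\mu\,S^2$. Write
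$$\|Z^*\|^2-\|Z_0\|^2=\|Z^*-Z_0\|^2+2X,\qquad X=Z_0^\top(Z^*-Z_0).$$
The two bounds in (12) give
$$\|Z^*-Z_0\|^2\le P\min\{1,\ n\|\Delta^*\|^2+1/n\}\le P\big(\|F\|+n\|\Delta^*-as_tF\|^2+1/n\big).$$
The average of the right side is at most $PS^2$.

For each of the possible values of $c^*$, the variable $X$ is a fixed function of $(w,a)$ bounded by $2n$. By Lemma A.1, with probability $1-o(1)$ we have $|\mathbb E_mX-\mathbb EX|\le Pn/\sqrt m\le S^2$ for all these values. It remains to bound $\mathbb EX$.

We have $X=\sum_iv_i(\bar x_i^\top Z_0)J_i(\Delta^*)$, where
$$J_i(D)=\mathbf 1_{q_i(\bar w+D)+\omega_i\ge0}-\mathbf 1_{q_i(\bar w)+\omega_i\ge0}-\Phi(q_i(\bar w+D))+\Phi(q_i(\bar w)).$$
Let $Z^{(i)}$ and $\Delta^{(i)}$ be $Z_0$ and $\Delta^*$ with the $i$-th summand removed. Neither depends on $\omega_i$. They satisfy
$$\|Z_0-Z^{(i)}\|\le n^{-1/2},\qquad\mathbb E\|Z^{(i)}\|\le1,\qquad\|\Delta^*-\Delta^{(i)}\|\le|c_i^*|.$$
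Integrating over $\omega_i$ alone gives
$$\mathbb E_{\omega_i}J_i(\Delta^{(i)})=0,\qquad\mathbb E_{\omega_i}|J_i(\Delta^{(i)})|\le P\|\Delta^{(i)}\|,\qquad\mathbb E_{\omega_i}|J_i(\Delta^*)-J_i(\Delta^{(i)})|\le P|c_i^*|.$$
Since $\mathbb E\|\Delta^*\|\le\|c^*\|_H\le P\sqrt\mu\,s$, we conclude that
$$|\mathbb EX|\le\sum_in^{-1/2}\big(P|c_i^*|+n^{-1/2}P\sqrt\mu\,s\big)\le P\sqrt\mu\,s\le S^2.\qquad∎$$

*Proof of Lemma 4.4.* Add Claims 4.7, 4.8 and 4.9 to the last bound in (13), and use $Q\le-\mu n$. ∎

## 5 Conclusion

The spectral formula for training speed holds at width $\kappa^{-2}n^{5/2}$, up to powers of $1/\lambda$ and logarithms, and no smaller exponent of $n$ is possible. At the scale $\kappa\approx n^{-1/2}$, the total width falls from the $n^7$ of [SY19] to $n^{7/2}$. The obstruction is a small group of neurons that does nearly all the learning and whose gradients weaken as it moves.

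## A Probability Tools

**Lemma A.1** (Bernstein's inequality). *Let $X_1,\dots,X_N$ be independent real random variables with $|X_j|\le A$ and $\sum_j\mathbb EX_j^2\le\sigma^2$. For every $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_j(X_j-\mathbb EX_j)\Big|\le2\sigma\sqrt x+2Ax.$$
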